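\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AVar}{\operatorname{AVar}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\LARGE \bf Concentration and Cutoff for High Dimensional Linear Systems:\\ the Exact Cost of an Invariant Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many steps of a stable linear system are worth one independent draw from its stationary law. For Gaussian noise and a Jordan block of size $n$ with eigenvalue $\lambda$, Naeem obtained concentration of Lipschitz rewards by keeping one state in every $\mathcal O(n\ln n/\ln(1/\lambda))$. We keep all $N$ states and show that \emph{every} reward obeys its own i.i.d.\ Chernoff bound with $N/p_*$ samples. The noise may be any law with a smooth log-density that satisfies Talagrand's inequality. For every stable matrix we identify the optimal $p_*$, exactly for Gaussian noise and otherwise up to a factor depending only on the regularity of the noise. For the Jordan block we prove $p_*=\kappa n+\mathcal O(\sqrt{n\ln n})$, with an explicit $\kappa$ that is the same for all these noises. At time $\kappa n$ the chain has a \emph{cutoff}: both the correlation with the initial state and the total variation distance to stationarity fall abruptly from one to zero. The constant $\kappa$ is a value of the Poisson kernel of the lens in which the unit disc meets the pseudospectrum.
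\end{abstract}

\section{Introduction}
Finite sample guarantees in learning and control usually have to be extracted from one dependent trajectory \cite{tu,simch}. Policy evaluation is the basic instance. A stable closed loop $x_{t+1}=Ax_t+w_t$ has stationary law $\mu_\infty$, and the steady state value of a reward $r$ is estimated by a time average. When $A$ is large and far from normal, the spectral radius does not tell us how this average compares with one over independent draws from $\mu_\infty$.

Naeem \cite{naeem} approached the question through the first contractive hitting time $\hat k=\min\{k:\|A^k\|<1\}$ and the tensorization theorem of \cite{dgw}. For Gaussian noise, a $1$-Lipschitz reward and a stationary trajectory of length $N$ with covariance $P$, the average over every $\hat k$-th state errs by more than $\epsilon$ with probability at most
\begin{equation}\label{eq:old}
2\exp\Big(-\frac{N(1-\|A^{\hat k}\|)^2}{\hat k}\cdot\frac{\epsilon^2}{2\lambda_{\max}(P)}\Big).
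\end{equation}
The main theorem there gives $\hat k=\mathcal O(n\ln n/\ln(1/\lambda))$ for a Jordan block of size $n$ and eigenvalue $\lambda\in(0,1)$. A lower bound of order $n$ was added in \cite{nkp}. Related work treats Lipschitz rewards by hypercontractivity \cite{np22} and observes that transport constants can be exponential in $n$ \cite{np23}.

General Markov chain inequalities do not settle the question. The Hoeffding bound of \cite{fjs} uses the one-step $L^2$ gap, which is exponentially small for a Jordan block. Variance and Bernstein bounds are known in terms of the pseudo-spectral gap \cite{paulin}, the singular value gap \cite{chatterjee,hl,xu} and resolvent estimates \cite{zhu}. They lose numerical factors, and they leave the gap or the resolvent to be estimated.

We study the smallest number $p_*$ for which the exponential moments of all sums of rewards are bounded as if only $N/p_*$ independent samples had been drawn. Our results are the following.
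\begin{itemize}
\item For every stable $A$, the number $p_*$ is governed by $\tau=\max_{|z|=1}\|P^{-1/2}(z-A)^{-1}\|^2$. For noise with regularity constant $K$ we have $\tau\le p_*\le10(2+\ln K)\tau$, and $p_*=\tau$ for Gaussian noise (Theorem~\ref{thm:main}). In the Gaussian case the resulting bound is at least as strong as \eqref{eq:old} for every $A$.
\item We compute the supremum of $\tau$ over all matrices with a given Jordan form (Theorem~\ref{thm:form}). No condition number appears. We also bound correlations through the Green function of the pseudospectrum (Theorem~\ref{thm:green}).
\item For the Jordan block we prove cutoff at time $\kappa n$, and $p_*=\kappa n+\mathcal O(\sqrt{n\ln n})$, where
\begin{equation}\label{eq:kappa1}
\kappa=\frac{\pi}{2\phi}\cot\frac\phi2\,\tan\frac{\pi(\pi-\phi)}{4\phi},\qquad \phi=\arccos\frac\lambda2
\end{equation}
(Theorem~\ref{thm:cutoff}). The constant does not depend on the noise. It cannot be found by sharpening the estimate of $\hat k$: we compute $\lim\hat k/n$, and its ratio to $\kappa$ diverges as $\lambda\to1$.
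\end{itemize}

Several ingredients are borrowed. Gaussian decoupling goes back to \cite{kls}, and the Gaussian identity $p_*=\tau$ is a direct application of \cite{cdp}. The peak of a spectral density is used to measure dependence in \cite{bm}. Our non-Gaussian argument combines Marton's coupling \cite{marton} with the idea of absorbing a displacement into the noise, as in the shifted chain rule of \cite{ac}. The reproducing kernel in Theorem~\ref{thm:form} is classical and familiar in system identification \cite{nh}. Worst-case powers of contractions with given spectral radius are the subject of Pt\'ak's problem \cite{ptak}, and the scale $n(1+\lambda)/(1-\lambda)$ occurs in the study of Blaschke products \cite{sz}. Pseudospectra were linked to cutoff in \cite{jt}. Cutoff for Ornstein--Uhlenbeck processes is known for vanishing noise in fixed dimension \cite{bp,bhp} and for reversible models in growing dimension \cite{bcl}. We know of no earlier determination of the cutoff time, or of the optimal concentration constant, for a growing Jordan block.

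Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:tensor} proves a tensorization inequality for relative entropy. Section~\ref{sec:conc} derives concentration for all stable systems. Section~\ref{sec:inv} relates the constant to the structure of $A$, and Section~\ref{sec:cutoff} treats the Jordan block. Sections~\ref{sec:num} and~\ref{sec:end} give numerical values and open questions.

\section{Notation and Preliminaries}\label{sec:prelim}
\paragraph{Notation}
Norms are Euclidean or operator norms. The spectrum and spectral radius of $A$ are $\sigma(A)$ and $\rho(A)$, and $z-A$ means $zI-A$. We write $\langle r\rangle$ and $\Var(r)$ for the mean and variance under $\mu_\infty$. Relative entropy is $\Ent(\cdot\|\cdot)$, where a random variable stands for its law. We use its chain rule, joint convexity, data processing, Pinsker's inequality, and
\begin{equation}\label{eq:dv}
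\E f(X')\le\Ent(X'\|X)+\ln\E e^{f(X)}.
\end{equation}

\paragraph{Talagrand's inequality and the noise}
Let $K\ge1$. A law $Q$ with mean zero and covariance $I$ is \emph{$K$-regular} if it has a density $e^{-V}$ with $\nabla V$ $K$-Lipschitz, and the quadratic Wasserstein distance satisfies
\begin{equation}\label{eq:t2}
\mathcal W_2^2(\nu,Q)\le2K\Ent(\nu\|Q)\quad\text{for all }\nu.
\end{equation}
The standard Gaussian is $1$-regular, and products of $K$-regular laws are $K$-regular \cite{talagrand}. Inequality \eqref{eq:t2} implies sub-Gaussian tails and follows from a log-Sobolev inequality \cite{ov}. The class therefore contains the centered isotropic laws with $K^{-1}I\preceq\nabla^2V\preceq KI$, as well as laws that are not log-concave. Any other nonsingular noise covariance reduces to $I$ by a change of coordinates.

\paragraph{The system}
Throughout, $A\in\mathbb R^{n\times n}$ has $\rho(A)<1$, and $x_{t+1}=Ax_t+w_t$ with i.i.d.\ $K$-regular noise of law $Q$. The chain is stationary unless a starting point is specified. Put
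\[
P_k=\sum_{j=0}^{k-1}A^j(A^j)^\top,\quad P=P_\infty,\quad y_t=P^{-1/2}x_t,\quad T=P^{-1/2}AP^{1/2},\quad c_k=\|T^k\|.
\]
Since $\E y_{t+k}y_t^\top=T^k$, the number $c_k$ is the largest correlation between linear functions of $x_t$ and $x_{t+k}$. From $P=P_k+A^kP(A^k)^\top$ we get
\begin{equation}\label{eq:ck}
I-T^k(T^k)^\top=P^{-1/2}P_kP^{-1/2},\qquad 1-c_k^2=\min_{0\ne v\in\mathbb C^n}\frac{v^*P_kv}{v^*Pv}.
\end{equation}
So $c_k<1$ for $k\ge1$, and $c_k$ is submultiplicative and nonincreasing. Define
\begin{equation}\label{eq:tau}
\tau=\tau(A)=\max_{|z|=1}\|P^{-1/2}(z-A)^{-1}\|^2=\max_{|z|=1,\ v\ne0}\frac{\|(z-A^\top)^{-1}v\|^2}{v^*Pv}.
\end{equation}
By Parseval's identity, the last denominator is the mean of the numerator over the unit circle. In particular $\tau\ge1$.

\paragraph{The cost of one independent sample}
Let $p_*$ be the least $p\ge1$ such that, for all $N$ and all bounded measurable $r_1,\dots,r_N$,
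\begin{equation}\label{eq:dec}
\E\exp\sum_{t=1}^Nr_t(x_t)\le\prod_{t=1}^N\langle e^{pr_t}\rangle^{1/p}.
\end{equation}
Truncation extends \eqref{eq:dec} to unbounded functions. Take $r_t=s(r-\langle r\rangle)/p_*$ and apply Markov's inequality. For every integrable $r$ and every $N$ this gives
\begin{equation}\label{eq:chernoff}
\mathbb P\Big[\frac1N\sum_{t=1}^Nr(x_t)-\langle r\rangle\ge\epsilon\Big]\le\exp\Big(-\frac N{p_*}I_r(\epsilon)\Big),\qquad I_r(\epsilon)=\sup_{s\ge0}\big\{s\epsilon-\ln\langle e^{s(r-\langle r\rangle)}\rangle\big\}.
\end{equation}
This is the Chernoff bound for $N/p_*$ independent samples. Lower bounds for a single reward will be stated through $\AVar(r)=\lim_N N^{-1}\Var\sum_{t\le N}r(x_t)$. For Gaussian noise we use the following result.

\begin{theorem}[{\cite[Theorem 1(i)]{cdp}}]\label{thm:cdp}
Let $X_1,\dots,X_N$ be centered jointly Gaussian vectors, each with covariance $I$, whose joint covariance is at most $pI$. Then $\E\prod_tf_t(X_t)\le\prod_t(\E f_t(X_t)^p)^{1/p}$ for all measurable $f_t\ge0$.
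\end{theorem}

\section{Tensorization of Relative Entropy along a Trajectory}\label{sec:tensor}
A transport inequality controls only Lipschitz rewards. To reach all rewards, we convert transport cost back into entropy by translating the noise.

\begin{lemma}\label{lem:shift}
Let $Q$ be $K$-regular and $D=\Ent(W\|Q)<\infty$. For every vector $h$,
\[
\Ent(W+h\|Q)\le\big(\sqrt D+\sqrt{K/2}\,\|h\|\big)^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:t2}, $W$ has a finite second moment, so $V(W+h)$ and $\nabla V(W)$ are integrable. Put $g=\E\nabla V(W)$. Differential entropy is translation invariant, so
\[
0\le\Ent(W+h\|Q)=D+\E[V(W+h)-V(W)]\le D+g^\top h+\tfrac K2\|h\|^2 .
\]
The choice $h=-g/K$ shows that $\|g\|^2\le2KD$. Insert this in the bound for general $h$.
\end{proof}

\begin{theorem}\label{thm:tensor}
For every $k\ge1$,
\[
p_*\le k\Big(1+\frac{Kc_k}{1-c_k}\Big)^2 .
\]
\end{theorem}
\begin{proof}
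Write $q=c_k$, $s=(1+Kq/(1-q))^2$ and $B=P^{-1/2}[A^{k-1},\dots,A,I]$. By \eqref{eq:ck}, $BB^\top=I-T^k(T^k)^\top\succeq(1-q^2)I$. Consider the sub-trajectory started at the origin,
\[
Y_0=0,\qquad Y_i=T^kY_{i-1}+BW_i\quad(1\le i\le N),
\]
with $W_i$ independent of law $Q^{\otimes k}$. Fix bounded measurable $f_1,\dots,f_N$. Let $\nu$ be the law of $(W_i)$ reweighted in proportion to $\exp\sum_if_i(Y_i)$, and let $D=\Ent(\nu\|Q^{\otimes kN})$.

\emph{Step 1: coupling.} Construct pairs $(W_i,W_i')$ successively. Given the earlier pairs, draw $(W_i,W_i')$ from a $\mathcal W_2$-optimal coupling of $Q^{\otimes k}$ and the conditional law $\nu_i(\cdot\mid W_1',\dots,W_{i-1}')$. A measurable choice exists by \cite[Corollary 5.22]{villani}. Then $(W_i)$ is i.i.d.\ and $(W_i')$ has law $\nu$. Let $D_i$ be the entropy of this conditional law relative to $Q^{\otimes k}$, and put $\xi_i=W_i'-W_i$. The chain rule and \eqref{eq:t2} give
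\[
\sum_i\E D_i=D,\qquad\sum_i\E\|\xi_i\|^2\le2KD .
\]
Let $Y'$ be driven by $W'$. Then $\Delta_i=Y_i'-Y_i=\sum_{j\le i}T^{k(i-j)}B\xi_j$, which we write as $\Delta=\mathcal L\xi$. For $i\ge j$ the $(i,j)$ block of $\mathcal L\mathcal L^\top$ is $T^{k(i-j)}(I-T^{kj}(T^{kj})^\top)$, of norm at most $q^{i-j}$. Hence $\|\mathcal L\|^2\le(1+q)/(1-q)$.

\emph{Step 2: translating the noise.} Put $h_i=B^\top(BB^\top)^{-1}T^k\Delta_{i-1}$. Then $Y_i'=T^kY_{i-1}+B(W_i'+h_i)$, and
\[
\sum_i\E\|h_i\|^2\le\frac{q^2}{1-q^2}\cdot\frac{1+q}{1-q}\cdot2KD=\frac{2KDq^2}{(1-q)^2}.
\]
Given the earlier pairs, $h_i$ is fixed, and $Y_i'$ and $Y_i$ are the images of $W_i'+h_i$ and $W_i$ under the same map. Data processing, joint convexity and Lemma~\ref{lem:shift} give
\[
\Ent(Y_i'\|Y_i)\le\E\big(\sqrt{D_i}+\sqrt{K/2}\,\|h_i\|\big)^2 .
\]
Summing over $i$ and using Minkowski's inequality, we obtain $\sum_i\Ent(Y_i'\|Y_i)\le sD$.

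\emph{Step 3: duality.} By the definition of $\nu$ and by \eqref{eq:dv},
\[
\ln\E e^{\sum_if_i(Y_i)}=\sum_i\E f_i(Y_i')-D\le\frac1s\sum_i\big[s\,\E f_i(Y_i')-\Ent(Y_i'\|Y_i)\big]\le\frac1s\sum_i\ln\E e^{sf_i(Y_i)} .
\]
Apply this to a fixed list of bounded continuous functions, preceded by more and more zero functions. Weak convergence gives the same inequality for the stationary sub-trajectory. Bounded almost everywhere approximation extends it to bounded measurable functions.

Finally, split $\{1,\dots,N\}$ into residue classes modulo $k$. H\"older's inequality with $k$ equal exponents, followed by the inequality just proved in each class, gives \eqref{eq:dec} with $p=ks$.
\end{proof}

\section{Stable Systems and Concentration without Sub-sampling}\label{sec:conc}
\subsection{Decay of correlation}
For $t\ge0$ let $\Gamma_t=T^t$ and $\Gamma_{-t}=\Gamma_t^\top$. The spectral density of $(y_t)$ is
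\[
F(z)=\sum_{t\in\mathbb Z}\Gamma_tz^{-t}=H(z)H(z)^*,\qquad H(z)=P^{-1/2}(z-A)^{-1},\quad|z|=1 .
\]
The covariance $\Sigma_N$ of $(y_1,\dots,y_N)$ is block Toeplitz with symbol $F$. Therefore
\begin{equation}\label{eq:toep}
\sup_N\|\Sigma_N\|=\max_{|z|=1}\|F(z)\|=\tau .
\end{equation}

\begin{lemma}\label{lem:corr}
For every $k\ge1$,
\begin{equation}\label{eq:sandwich}
(k+1)c_k^2\le\tau\le k\,\frac{1+c_k}{1-c_k}.
\end{equation}
Moreover, $\|P^{-1/2}XP^{1/2}\|\le\|X\|$ for every complex matrix $X$ commuting with $A$.
\end{lemma}
\begin{proof}
Average $F^2\preceq\tau F$ over the circle to get $\sum_t\Gamma_t\Gamma_t^\top\preceq\tau I$. Choose a unit vector $v$ with $\|(T^k)^\top v\|=c_k$. As $T$ is a contraction, $\|(T^t)^\top v\|\ge c_k$ for $0\le t\le k$. This proves the left inequality.

For the right one, split $\sum_ta_t^\top y_t$ into residue classes modulo $k$. Its variance is at most $k$ times the sum of the variances of the classes. The covariance matrix of each class has norm at most $1+2\sum_{i\ge1}c_k^i$. Now use \eqref{eq:toep}.

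The last claim follows from $XPX^*=\sum_jA^jXX^*(A^j)^\top\preceq\|X\|^2P$.
\end{proof}

Set $m=\lfloor e\tau\rfloor$. Then \eqref{eq:sandwich} gives $c_m^2\le1/e$, and so
\begin{equation}\label{eq:decay}
c_t\le e^{-\lfloor t/m\rfloor/2}\qquad(t\ge0).
\end{equation}

\subsection{Sampling from the entire trajectory}
\begin{theorem}\label{thm:main}
Let $A$ be any stable matrix.
\begin{enumerate}
\item For $K$-regular noise, $\tau\le p_*\le10(2+\ln K)\,\tau$.
\item For Gaussian noise, $p_*=\tau$, and some nonconstant quadratic reward has $\AVar(r)\ge\tau\Var(r)/305$.
\item We have $\tau\le\hat k/(1-\|A^{\hat k}\|)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Put $r_t(x_t)=s\,a_t^\top y_t$ in \eqref{eq:dec} and compare the terms of order $s^2$. This gives $\|\Sigma_N\|\le p_*$, so $\tau\le p_*$ by \eqref{eq:toep}. For the upper bound take $k=m\lceil2\ln(4K)\rceil$. Then $c_k\le1/(4K)$ by \eqref{eq:decay}, and Theorem~\ref{thm:tensor} gives
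\[
p_*\le\tfrac{16}9\,e\tau\,(2\ln(4K)+1)\le10(2+\ln K)\tau .
\]

2) Theorem~\ref{thm:cdp} and \eqref{eq:toep} give $p_*\le\tau$. Next choose $z$ and a unit $v\in\mathbb C^n$ with $v^*F(z)v=\tau$. Put $\alpha_t=v^*\Gamma_tv$, so that $\sum_t|\alpha_t|\ge\tau$. By \eqref{eq:decay},
\[
\sum_{|t|\ge7m}|\alpha_t|\le\frac{2me^{-7/2}}{1-e^{-1/2}}\le\frac\tau2 .
\]
Cauchy--Schwarz on the remaining terms gives $\sum_t|\alpha_t|^2\ge\tau^2/(56m)\ge\tau/(56e)$. Let $r(x)=|v^*P^{-1/2}x|^2$. The Gaussian fourth moment formula gives
\[
\Cov(r(x_t),r(x_0))=|\alpha_t|^2+|v^*\Gamma_t\bar v|^2 .
\]
Thus $\Var(r)\le2$ and $\AVar(r)\ge\tau/(56e)$. It remains to note that $112e<305$.

3) Lemma~\ref{lem:corr} with $X=A^{\hat k}$ gives $c_{\hat k}\le q:=\|A^{\hat k}\|$. Hence $\tau\le\hat k(1+q)/(1-q)\le\hat k/(1-q)^2$.
\end{proof}

\begin{remark}
For Gaussian noise and a $1$-Lipschitz reward, $I_{\pm r}(\epsilon)\ge\epsilon^2/(2\lambda_{\max}(P))$. By parts 2 and 3, the exponent in \eqref{eq:chernoff} is then at least the exponent in \eqref{eq:old}. Inequality \eqref{eq:chernoff} also covers quadratic costs and indicators of unsafe sets, which are not Lipschitz. Optimality of $p_*$ refers to the worst reward; a particular reward may concentrate faster.
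\end{remark}

\section{Invariant Subspaces and Pseudospectra of the Transition Matrix}\label{sec:inv}
For $\lambda\in\sigma(A)$, let $d_\lambda$ be the size of the largest Jordan block with eigenvalue $\lambda$. It is also the order of the pole of the resolvent at $\lambda$.

\begin{theorem}\label{thm:form}
The supremum of $\tau(A')$ over all real matrices $A'$ similar to $A$ equals
\[
\max_{|z|=1}\sum_{\lambda\in\sigma(A)}d_\lambda\frac{1-|\lambda|^2}{|z-\lambda|^2}.
\]
In particular, $\tau(A)\le n(1+\rho(A))/(1-\rho(A))$.
\end{theorem}
\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial $m_A$, with multiplicity. Give $\mathcal H=\{q/m_A:\deg q<d\}$ the $L^2$ norm of normalized arc length on the unit circle. The Takenaka--Malmquist functions
\[
\frac{\sqrt{1-|\lambda_j|^2}}{z-\lambda_j}\prod_{i<j}\frac{1-\bar\lambda_iz}{z-\lambda_i},\qquad1\le j\le d,
\]
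form an orthonormal basis of $\mathcal H$. For $|z|=1$ the products have modulus one. So $\max_{f\in\mathcal H}|f(z)|^2/\|f\|^2$ is the sum in the statement. Every entry of $(z-A'^\top)^{-1}v$ lies in $\mathcal H$. Summing over entries in \eqref{eq:tau} proves the upper bound.

Conversely, choose a real vector $b$ such that $b,Ab,\dots,A^{d-1}b$ are independent. The map $v\mapsto f_v=b^\top(z-A^\top)^{-1}v$ has rank $d$, so it is onto $\mathcal H$. Let $U=(bb^\top+\varepsilon I)^{1/2}$ and $A'=U^{-1}AU$. As $\varepsilon\to0$,
\[
\|(z-A'^\top)^{-1}Uv\|^2=\|U(z-A^\top)^{-1}v\|^2\longrightarrow|f_v(z)|^2
\]
uniformly on the circle. By \eqref{eq:tau}, $\liminf\tau(A')\ge|f(z)|^2/\|f\|^2$ for every nonzero $f\in\mathcal H$ and every $|z|=1$.
\end{proof}

\begin{remark}
The bound in \cite{naeem} is a maximum over blocks because the invariant subspaces are taken to be orthogonal. In general their contributions add. For example, a diagonalizable matrix with $n$ distinct eigenvalues near $\lambda\in(0,1)$ can have $\tau$ close to $n(1+\lambda)/(1-\lambda)$. The hitting time, on the other hand, has no bound in terms of the Jordan form alone. For $A=\left(\begin{smallmatrix}\lambda&\gamma\\0&\lambda\end{smallmatrix}\right)$ we have $\hat k\to\infty$ as $\gamma\to\infty$, while $\tau\le2(1+\lambda)/(1-\lambda)$.
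\end{remark}

For an individual matrix we need more than its Jordan form. Let $\Omega\subset\mathbb C$ be a bounded convex domain containing $\sigma(A)$. Let $\varphi_\lambda$ map $\Omega$ conformally onto the unit disc with $\varphi_\lambda(\lambda)=0$, and put $\Phi=\prod_\lambda\varphi_\lambda^{d_\lambda}$. Then $\Phi$ is continuous on $\overline\Omega$, and $|\Phi|=1$ on $\partial\Omega$. Define $G_\Omega=-\ln|\Phi|$ in $\Omega$ and $G_\Omega=0$ elsewhere. This is the sum of the Green functions of $\Omega$ with poles at the eigenvalues, weighted by $d_\lambda$.

\begin{theorem}\label{thm:green}
Let $k\ge1$ and $M>0$.
\begin{enumerate}
\item Suppose that each $z\notin\Omega$ satisfies $\|(z-A)^{-1}\|\le M$ or $|z|\ge1+1/M$. Then for $\rho(A)<\varrho<1$,
\[
c_k\le M\varrho^k\exp\max_{|z|=\varrho}G_\Omega(z).
\]
\item Suppose that $\Omega\subset\{|z|<R\}$, and that some matrix $A_0$ with $\operatorname{rank}(A-A_0)=1$ satisfies $\|(z-A_0)^{-1}\|\le M$ on $\overline\Omega$. If $\zeta\in\Omega$, $|\zeta|=1$ and $\delta=\operatorname{dist}(\zeta,\partial\Omega)$, then
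\[
e^{G_\Omega(\zeta)}\le(1+\|A_0\|)\,M\Big(\frac R\delta+R^k\sqrt{\frac{k\tau}{1-c_k^2}}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Lemma~\ref{lem:corr} gives $\|(z-T)^{-1}\|\le\|(z-A)^{-1}\|$. Also $\|(z-T)^{-1}\|\le1/(|z|-1)$ for $|z|>1$, since $T$ is a contraction. So $\|(z-T)^{-1}\|\le M$ outside $\Omega$. The function $\Phi(z)(z-T)^{-1}$ is holomorphic in $\Omega$, so the maximum principle bounds its norm by $M$ there. Thus $\|(z-T)^{-1}\|\le Me^{G_\Omega(z)}$ everywhere off the spectrum. Insert this in
\[
T^k=\frac1{2\pi i}\oint_{|z|=\varrho}z^k(z-T)^{-1}dz .
\]

2) Write $A^\top=A_0^\top+ab^\top$ with $\|a\|=1$, and put $u(z)=(z-A_0^\top)^{-1}a$. Then
\[
(z-A^\top)u(z)=f(z)a,\qquad f(z)=1-b^\top u(z)=\frac{\det(z-A)}{\det(z-A_0)} .
\]
The function $f$ vanishes to order at least $d_\lambda$ at each $\lambda$, so $f/\Phi$ is holomorphic in $\Omega$. Let $v=(f/\Phi)(A^\top)a$. Since $u/\Phi=(f/\Phi)(z-A^\top)^{-1}a$, the residue theorem gives
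\[
(A^\top)^jv=\frac1{2\pi i}\oint_{\partial\Omega}\frac{z^ju(z)}{\Phi(z)}dz,\qquad
(\zeta-A^\top)^{-1}v-\frac{u(\zeta)}{\Phi(\zeta)}=\frac1{2\pi i}\oint_{\partial\Omega}\frac{u(z)}{(\zeta-z)\Phi(z)}dz .
\]
By convexity, $\partial\Omega$ has length at most $2\pi R$. The first identity gives $\|(A^\top)^jv\|\le MR^{j+1}$. As $R>1$, this implies $v^*P_kv\le kM^2R^{2k}$. By \eqref{eq:tau} and \eqref{eq:ck},
\[
\|(\zeta-A^\top)^{-1}v\|^2\le\tau\,v^*Pv\le\frac{\tau kM^2R^{2k}}{1-c_k^2}.
\]
The right side of the second identity has norm at most $MR/\delta$. Finally $\|u(\zeta)\|\ge1/(1+\|A_0\|)$, and the triangle inequality proves the claim.
\end{proof}

\section{Cutoff in a Large Invariant Subspace}\label{sec:cutoff}
Let $S$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. In this section
\begin{equation}\label{eq:jordan}
A=\lambda I+\gamma S,\qquad0<\lambda<1,\qquad1-\lambda<\gamma<1+\lambda,
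\end{equation}
with $\lambda,\gamma$ fixed and $n\to\infty$. The usual Jordan block is $\gamma=1$. Implied constants depend only on $\lambda$ and $\gamma$.

\subsection{The Green function of a lens}
The circles $|z|=1$ and $|z-\lambda|=\gamma$ meet at two points $e^{\pm i\phi}$, with $0<\phi<\pi$. Let $\psi$ be the angle at $e^{i\phi}$ of the triangle with vertices $0,\lambda,e^{i\phi}$. Thus
\[
\cos\phi=\frac{1+\lambda^2-\gamma^2}{2\lambda},\qquad\cos\psi=\frac{1+\gamma^2-\lambda^2}{2\gamma}.
\]
Define
\begin{equation}\label{eq:kappa}
\beta=\frac\pi{\pi-\psi}>1,\qquad\kappa=\beta\cot\frac\phi2\,\tan\frac{\beta(\phi+\psi)}2 .
\end{equation}
For $\gamma=1$ we have $\psi=\pi-2\phi$, which gives \eqref{eq:kappa1}. Let $\Omega(R,\gamma')=\{|z|<R\}\cap\{|z-\lambda|<\gamma'\}$. Let $g$ be its Green function with pole $\lambda$, extended by zero. For the matrix \eqref{eq:jordan}, $G_{\Omega(R,\gamma')}=ng$.

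\begin{lemma}\label{lem:lens}
There are $C,\delta_0>0$ such that, whenever $0<\delta\le\delta_0$, $1-\delta\le\varrho\le1\le R\le1+\delta$ and $\gamma\le\gamma'\le\gamma+\delta$,
\[
(\kappa-C\delta)(R-\varrho)\le g(\varrho)\le\max_{|z|=\varrho}g(z)\le(\kappa+C\delta)(R-\varrho).
\]
\end{lemma}
\begin{proof}
First take $R=1$ and $\gamma'=\gamma$. The lens has interior angle $\pi-\psi$ at both corners. The map $\ell(z)=(e^{i\phi}z-1)/(e^{i\phi}-z)$ sends it onto the sector $0<\arg\ell<\pi-\psi$. It sends the arc $\mathcal A=\{e^{i\theta}:|\theta|<\phi\}$ onto the positive axis, with $\ell(1)=1$.

Since $e^{i\phi}-\lambda=\gamma e^{i(\phi+\psi)}$, we have $\ell(\lambda)=e^{i\omega}$ with $\omega=\pi-\phi-2\psi\in(0,\pi-\psi)$. Put $\chi=\beta\omega=\pi-\beta(\phi+\psi)$. The function $\ell^\beta$ maps the lens onto the upper half-plane, so
\begin{equation}\label{eq:g}
g=\ln\Big|\frac{\ell^\beta-e^{-i\chi}}{\ell^\beta-e^{i\chi}}\Big|,\qquad
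|\nabla g|=\frac{2\beta\sin\chi}{|\ell^\beta+\ell^{-\beta}-2\cos\chi|}\cdot\frac{2\sin\phi}{|z-e^{i\phi}||z-e^{-i\phi}|}.
\end{equation}

On $\mathcal A$ write $\ell=e^s$, so that $e^s=\sin\frac{\phi+\theta}2/\sin\frac{\phi-\theta}2$. Then $\cosh s+\cos\phi=\sin^2\phi/(\cos\theta-\cos\phi)$, and \eqref{eq:g} becomes
\[
|\nabla g|=\frac{\beta\sin\chi}{\sin\phi}\cdot\frac{\cosh s+\cos\phi}{\cosh\beta s-\cos\chi}
=\kappa\,\frac{1+(\cosh s-1)/(1+\cos\phi)}{1+(\cosh\beta s-1)/(1-\cos\chi)}.
\]
We have $\cosh\beta s-1\ge\beta^2(\cosh s-1)$. We also have $\sin\frac\chi2\le\beta\sin\frac\omega2\le\beta\cos\frac\phi2$, which means $1-\cos\chi\le\beta^2(1+\cos\phi)$. Hence $|\nabla g|\le\kappa$ on $\mathcal A$, with equality at $z=1$.

The lens $\Omega(R,\gamma')$ is the dilation by $R$ of the lens with parameters $(\lambda/R,\gamma'/R)$. So \eqref{eq:g} applies to it after rescaling, with angles depending smoothly on $(R,\gamma')$. At distance $d$ from a corner it gives $|\nabla g|=\mathcal O(d^{\beta-1})$, uniformly for nearby parameters. For small $\delta_0$ we therefore have $|\nabla g|\le\kappa$ on the part of the lens inside two fixed small discs about $e^{\pm i\phi}$.

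After decreasing $\delta_0$, every other point of the lens with $|z|\ge1-\delta$ lies within $\delta$ of a fixed compact subarc of $\mathcal A$. Near that subarc, the formula for $g$ is jointly smooth in $(z,R,\gamma')$. So $|\nabla g|\le\kappa+C\delta$ at all these points.

To get the upper bound, integrate from a point of the lens with $|z|=\varrho$ radially outward to the first boundary point. This segment has length at most $R-\varrho$. For the lower bound, the same smoothness gives $-\partial_xg=\kappa+\mathcal O(\delta)$ on the real segment $[\varrho,R]$, and $g(R)=0$.
\end{proof}

\subsection{The time needed to forget the initial state}
\begin{theorem}\label{thm:cutoff}
Let $A$ be as in \eqref{eq:jordan}. There is $L=L(\lambda,\gamma)$ such that the following hold for all large $n$, with $k_\pm=\lfloor\kappa n\pm L\sqrt{n\ln n}\rfloor$.
\begin{enumerate}
\item If $k\le k_-$ then $c_k^2\ge1-n^{-3}$. If $k\ge k_+$ then $c_k\le n^{-3}$.
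\item For every $K$-regular noise with $K\le n$, we have $k_-\le\tau\le p_*\le k_++1$.
\item For such noise and any deterministic $x_0$ with $\|x_0\|\le n$, the total variation distance between the law of $x_k$ and $\mu_\infty$ is $1-\mathcal O(n^{-1/2})$ if $k\le k_-$, and $\mathcal O(n^{-3/2})$ if $k\ge k_+$.
\item For Gaussian noise, some nonconstant quadratic reward has $\AVar(r)\ge k_-\Var(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $\delta=\sqrt{\ln n/n}$. A Neumann series gives $\|(z-A)^{-1}\|\le n$ when $|z-\lambda|\ge\gamma+1/n$. Apply part 1 of Theorem~\ref{thm:green} with $\Omega=\Omega(1+\frac1n,\gamma+\frac1n)$, $M=n$ and $\varrho=1-\delta$. By Lemma~\ref{lem:lens},
\begin{equation}\label{eq:up}
\ln c_k\le\ln n-k\delta+(\kappa+C\delta)(n\delta+1)=-(k-\kappa n)\delta+\mathcal O(\ln n).
\end{equation}

For the other direction let $Z=S+2e_ne_1^\top$ and $A_0=\lambda I+\gamma Z$. Then $Z^n=2I$ and $\|Z^j\|\le2$ for $0\le j<n$. For $|u|\le1$ we have
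\[
(u-Z)^{-1}=(u^n-2)^{-1}\sum_{j=0}^{n-1}u^{n-1-j}Z^j .
\]
Hence $\|(z-A_0)^{-1}\|\le2n/\gamma$ when $|z-\lambda|\le\gamma$. Apply part 2 of Theorem~\ref{thm:green} with $R=1+\delta$, $\Omega=\Omega(R,\gamma)$, $M=2n/\gamma$ and $\zeta=1$. For large $n$ the distance from $1$ to $\partial\Omega$ is $\delta$.

Lemma~\ref{lem:lens} gives $G_\Omega(1)\ge\kappa n\delta-C\ln n$. So $e^{G_\Omega(1)}$ grows faster than any power of $n$, and the term containing $R/\delta$ can be absorbed into it. Theorem~\ref{thm:form} gives $\tau=\mathcal O(n)$. For $1\le k\le\kappa n$ we conclude that
\begin{equation}\label{eq:low}
\tfrac12\ln(1-c_k^2)\le-(\kappa n-k)\delta+\mathcal O(\ln n).
\end{equation}
Since $\delta\sqrt{n\ln n}=\ln n$, part 1 follows from \eqref{eq:up} and \eqref{eq:low} once $L$ is large.

2) By \eqref{eq:sandwich}, $\tau\ge(k_-+1)(1-n^{-3})\ge k_-$. Theorem~\ref{thm:main} gives $\tau\le p_*$. Theorem~\ref{thm:tensor} gives $p_*\le k_+(1+2n^{-2})^2\le k_++1$.

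3) Let $k\ge k_+$, and let $\tilde y_0$ be an independent stationary whitened state. With $B$ as in the proof of Theorem~\ref{thm:tensor} and $W\sim Q^{\otimes k}$,
\[
y_k=T^k\tilde y_0+B(W+h),\qquad h=B^\top(BB^\top)^{-1}T^k(y_0-\tilde y_0).
\]
The vector $T^k\tilde y_0+BW$ has the stationary law. Condition on $\tilde y_0$ and use Lemma~\ref{lem:shift} with $D=0$. Since $P\succeq I$, we get
\[
\Ent(x_k\|\mu_\infty)\le\frac K2\cdot\frac{c_k^2}{1-c_k^2}\,(\|x_0\|^2+n)=\mathcal O(n^{-3}).
\]
Pinsker's inequality gives the second claim.

Now let $k\le k_-$, and choose a real unit vector $v$ with $\|(T^k)^\top v\|=c_k$. By \eqref{eq:ck}, $v^\top y_k$ has variance $1-c_k^2\le n^{-3}$. So it lies in some fixed interval of length $1/n$ with probability at least $1-4/n$.

Under the stationary law, $\xi=v^\top y$ is a linear form in the past noise whose coefficient vector has norm one. Write $\xi=a^\top W+\xi'$, where $W$ is a finite block of noise, $\|a\|\ge1/2$, and $\xi'$ is independent of $W$. Adding $1/n$ to $\xi$ amounts to translating $W$ by a vector of norm at most $2/n$. By Lemma~\ref{lem:shift} and Pinsker's inequality, the distribution functions of $\xi$ and $\xi+1/n$ differ by at most $\sqrt K/n$. Every interval of length $1/n$ therefore has stationary probability at most $n^{-1/2}$. This proves the first claim.

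4) Let $k=k_-$ and $\eta=n^{-3}$, and take $v$ as in the proof of part 3. Put
\[
v_j=(T^\top)^jv,\qquad\Theta_{ij}=(v_i^\top v_j)^2,\qquad r(x)=\sum_{j=0}^k(v_j^\top P^{-1/2}x)^2 .
\]
All sums below run over $0\le i,j\le k$. For $t\ge0$ we have $\Cov(r(x_0),r(x_t))=2\sum\Theta_{i,j+t}$. Sum over lags, discard the nonnegative terms whose second index exceeds $k$, and symmetrize. This gives
\[
\Var(r)=2\sum\Theta_{ij},\qquad\AVar(r)\ge2\sum(2j+1)\Theta_{ij}=2\sum(i+j+1)\Theta_{ij}.
\]

For $s\ge0$ the matrix $I-T^s(T^s)^\top$ is positive semidefinite, and $1-\eta\le\|v_j\|^2\le1$ for $j\le k$. Cauchy--Schwarz for this form gives $|v_i^\top v_j-v_{i+s}^\top v_{j+s}|\le\eta$ whenever all indices lie in $[0,k]$. Hence $|\Theta_{ij}-\Theta_{k-j,k-i}|\le2\eta$. The involution $(i,j)\mapsto(k-j,k-i)$ reverses the sign of $i+j-k$, so
\[
\Big|\sum(i+j-k)\Theta_{ij}\Big|\le k(k+1)^2\eta .
\]
The diagonal terms give $\sum\Theta_{ij}\ge(k+1)(1-\eta)^2$. Therefore $\AVar(r)/\Var(r)\ge k+1-\mathcal O(1/n)\ge k$.
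\end{proof}

\begin{remark}
Both $c_k$ and $\tau$ make sense for complex matrices, with adjoints in place of transposes. They are unchanged by unitary similarity and by multiplication by a unimodular scalar. On an orthogonal direct sum, each is the maximum over the summands. Since $\lambda I+S$ is unitarily similar to a unimodular multiple of $|\lambda|I+S$, the estimates for $c_k$ and $\tau$ apply block by block to the orthogonal decompositions of \cite{naeem}.
\end{remark}

\begin{remark}
A large block does not by itself slow down averaging. If $0<\gamma<1-\lambda$, Lemma~\ref{lem:corr} gives $\tau\le(1+\lambda+\gamma)/(1-\lambda-\gamma)$ for every $n$. As $\gamma$ decreases to $1-\lambda$, both angles tend to zero with $\psi/\phi\to\lambda/(1-\lambda)$, so $\kappa\to1/(1-\lambda)$. Thus $\lim_n\tau/n$ jumps from $0$ to $1/(1-\lambda)$ when the disc $|z-\lambda|<\gamma$ crosses the unit circle.
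\end{remark}

For comparison, the first contractive hitting time can also be computed to leading order.

\begin{theorem}\label{thm:hit}
For $A=\lambda I+S$ we have $\hat k/n\to\hat\kappa$, the unique zero in $(1,\infty)$ of
\[
\Psi(t)=t\ln t-(t-1)\ln(t-1)+(t-1)\ln\lambda .
\]
Moreover, $\hat\kappa/\kappa\to\infty$ as $\lambda\to1$.
\end{theorem}
\begin{proof}
The function $\Psi$ is strictly concave, vanishes at $1$, peaks at $1/(1-\lambda)$ and tends to $-\infty$. So $\hat\kappa$ exists, and $\hat\kappa>1/(1-\lambda)>1+\lambda$.

The $j$-th superdiagonal of $A^k$ has entries $\binom kj\lambda^{k-j}$. For $k\le n-1$ one of these equals $1$. For $k\ge n-1$ let $E_k=\binom k{n-1}\lambda^{k-n+1}$. This sequence is log-concave with $E_{n-1}=1$, and Stirling's formula gives $n^{-1}\ln E_{\lfloor tn\rfloor}\to\Psi(t)$.

If $1<t<\hat\kappa$ and $n$ is large, it follows that $\|A^k\|\ge1$ for all $k\le tn$. If $t>\hat\kappa$ and $k=\lfloor tn\rfloor$, the entries increase with $j\le n-1$, so $\|A^k\|\le nE_k\to0$. This proves the limit.

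Finally, $\Psi(\hat\kappa)=0$ implies $\hat\kappa\ln(1/\lambda)\ge\ln\hat\kappa\ge\ln\frac1{1-\lambda}$. Theorems~\ref{thm:form} and~\ref{thm:cutoff} give $\kappa\le2/(1-\lambda)$. The last claim follows.
\end{proof}

\section{Numerical Comparison}\label{sec:num}
The table gives the time scales above, divided by $n$, for the Jordan block $\lambda I+S$. The entries are evaluations of the formulas, not simulations.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\lambda$ & gap in \cite{naeem} & hitting time $\hat\kappa$ & worst similar matrix & optimal constant $\kappa$\\
\midrule
$0.50$ & $5.8\ln n$ & $4.4$ & $3.00$ & $2.92$\\
$0.86$ & $26.5\ln n$ & $30.1$ & $13.29$ & $13.23$\\
$0.90$ & $38.0\ln n$ & $46.9$ & $19.00$ & $18.95$\\
\bottomrule
\end{tabular}
\end{center}
At $\lambda=0.9$, correlations have disappeared by time $19n$, although $\|A^k\|$ stays above one until about $47n$. In between, the contribution of the initial state can still be large in norm, but it is masked by the noise accumulated since.

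\section{Conclusion and Future Work}\label{sec:end}
A trajectory of length $N$ from a stable linear system gives every reward the Chernoff bound of $N/p_*$ independent samples. We identified $p_*$ for every stable matrix, exactly for Gaussian noise and within a factor $10(2+\ln K)$ for $K$-regular noise. For a large Jordan block, $p_*$, the decorrelation time and the mixing time all equal $\kappa n$ to leading order, for every regular noise.

We have not shown that the window $\sqrt{n\ln n}$ is optimal, and the critical coupling $\gamma=1-\lambda$ is not covered. Theorem~\ref{thm:green} is not specific to Jordan blocks, and it may determine the cutoff time of other banded Toeplitz systems. The least squares questions raised in \cite{naeem} are not addressed here.

\end{document}
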